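# Hidden Noise in AdamFlow: Non-uniqueness and Stalling for Entropy and Laplacian Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdamFlow lifts the Adam optimiser to a deterministic partial differential equation for probability measures. Existing well-posedness theory for such equations requires a Lipschitz force, which excludes the entropy, the Kullback–Leibler (KL) divergence and internal energies. We ask whether the initial measure determines the flow for these objectives, and show that it does not. Our main result is an h-principle: every smooth non-degenerate trajectory of Adam *with gradient noise* is a uniform limit of exact solutions of the *noiseless* equation, with positive Lipschitz densities and the same initial measure. For all hyperparameters, an open dense set of smooth densities on the torus admits a continuum of global solutions that converge to non-critical measures. The heavy-ball and Nesterov flows have at most one solution in the same class. For the KL divergence to a Gaussian, solutions from a single Gaussian can converge to the target, converge to it arbitrarily slowly, or converge to a prescribed wrong Gaussian. Non-uniqueness and stalling also occur in Laplacian-regularised registration of smooth surfaces.

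## 1. Introduction

Optimisation over probability measures underlies sampling, mean-field training and shape registration. Its basic continuous-time method is the Wasserstein gradient flow (Ambrosio et al., 2005), which has heavy-ball and Nesterov variants (Chen et al., 2025). Recently, Ma et al. (2026) introduced AdamFlow, the corresponding lift of Adam (Kingma and Ba, 2015), and applied it to surface registration. They formulate it for a general functional, and list the entropy, the KL divergence and internal energies among the standard objectives. Their convergence theorem takes a solution as given and asserts that its limit points are critical.

In finite dimensions, continuous-time Adam is well posed and converges under standard hypotheses (Belotto da Silva and Gazeau, 2020; Barakat and Bianchi, 2021). For measures, the strongest results we know are those of Huffman and Cohen (2026). For a variant without bias correction, they prove existence and uniqueness when the force is bounded and Lipschitz in the position and in $W_1$. They also prove convergence for bounded, weakly continuous forces, with rates under a Łojasiewicz inequality. These hypotheses exclude objectives whose Wasserstein gradient contains a derivative of the density. For such objectives, we know of no general existence or uniqueness result.

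The difficulty is that a small, rapid oscillation of the density changes the gradient by an amount of order one. This change averages out of Adam's first moment, but it survives in the second moment, just as gradient noise would. A related effect is known for discrete optimisers, whose finite step size causes oscillations that feed the second moment (Cohen et al., 2025; Regis and Chewi, 2026). AdamFlow has neither a step size nor sampling. We ask whether it can nevertheless create such noise by itself, starting from smooth data.

We answer this by convex integration (Nash, 1954; Gromov, 1986; Müller and Šverák, 2003). The general scheme of adding localised waves to a strict subsolution follows De Lellis and Székelyhidi (2009). Non-unique Lipschitz solutions are known for gradient flows of non-convex energies (Höllig, 1983; Müller et al., 2005; Kim and Yan, 2015; Guo et al., 2026). Here the objective may be strongly convex, and the cause is the optimiser. The new ingredients are the identification of noisy Adam as the relaxed equation, a family of waves that leave the input of the second moment almost unchanged, and the control of the memory that these waves leave in the momentum.

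Our contributions are the following.

1. We prove that AdamFlow approximates every admissible noisy flow, and that smooth limits of its solutions are flows with non-negative noise variance.
2. We construct a continuum of global solutions for generic smooth data on the torus, in a class where the momentum flows are unique.
3. We show that limit points need not be critical, and that strong convexity gives no convergence rate, even for Gaussian data and target.
4. We extend non-uniqueness and stalling to Laplacian-regularised surface registration.

## 2. Preliminaries

Products, quotients, roots and inequalities of vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. The domain $\Omega$ is $\mathbb T^d$ or $\mathbb R^d$, and the time interval $J$ is $[0,T]$ or $[0,\infty)$. We write $D=(\partial_t,\nabla)$. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

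**Objective functionals.** We consider
$$F[\mu]=\int_\Omega U(\mu(x))\,dx+\int_\Omega\Phi\,d\mu,\qquad \nabla_WF[\mu]=\nabla\big(U'(\mu)+\Phi\big),$$
where $\Phi$ is smooth and $U\in C^\infty(0,\infty)$ has $U''>0$. The choice $U(r)=r\log r$ gives the negative entropy and the KL divergence. The initial measure $\mu_0$ has a smooth positive density.

**AdamFlow.** Fix arbitrary $\alpha,\beta\in[0,1)$ and $\eta,\epsilon>0$. Put $a=1-\alpha$, $b=1-\beta$ and
$$k_t(v)=\frac{\eta}{(1-e^{-at})\big(\sqrt{v/(1-e^{-bt})}+\epsilon\big)}.$$
The equation of Ma et al. (2026) for a law $\rho_t(x,m,v)$ with $x$-marginal $\mu_t$ is
$$\partial_t\rho_t=\nabla_x\!\cdot\!\big(\rho_tk_t(v)m\big)-a\nabla_m\!\cdot\!\big(\rho_t(\nabla_WF[\mu_t]-m)\big)-b\nabla_v\!\cdot\!\big(\rho_t((\nabla_WF[\mu_t])^2-v)\big),\tag{1}$$
with $\rho_0=\mu_0\otimes\delta_{(0,0)}$.

**Characteristics.** Label each particle by its initial position $\xi$. If $X(t)=X(t,\cdot)$ is a diffeomorphism and $\mu_t=X(t)\sharp\mu_0$, the density and the Wasserstein gradient at the particle are
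$$r=\frac{\mu_0}{\det\nabla X},\qquad G=G[X]=(\nabla X)^{-\top}\nabla\big(U'(r)+\Phi(X)\big).\tag{2}$$
We set $c=rU''(r)>0$. The characteristics $Z=(X,M,V)$ start from $Z(0)=(\mathrm{id},0,0)$ and satisfy
$$\dot X=-KM,\qquad \dot M=a(G-M),\tag{3}$$
where $K=k_t(V)$, together with
$$\dot V=b(G^2-V).\tag{4}$$

**Lipschitz solutions.** A *Lipschitz solution* is a continuous triple $Z$ on $J\times\Omega$ with this initial value such that each $X(t)$ is a diffeomorphism,
$$DX\text{ is continuous},\qquad |\nabla^2X|+\sqrt t\,|\nabla\dot X|+t|\ddot X|\in L^\infty_{\rm loc}(J\times\Omega),\tag{5}$$
and (3)–(4) hold in integrated form for almost every $\xi$. By the chain rule, $\rho_t=Z(t)\sharp\mu_0$ then solves (1) in distributions.

This is a strong notion of solution. The density is positive and locally Lipschitz, and particles never collide. On the torus, $\frac d{dt}F[\mu_t]=\int G\cdot\dot X\,d\mu_0$ for almost every $t$, so the usual Lyapunov computation holds without any defect term.

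## 3. AdamFlow and gradient noise

In this section, we relax the second-moment equation and show that exact solutions approximate the relaxed ones. All proofs are in Appendix A.

### 3.1 Formulation of noisy flows

A *path* is a smooth triple $Z$ on $J\times\Omega$ with $Z(0)=(\mathrm{id},0,0)$, such that each $X(t)$ is a diffeomorphism, and $V>0$ and (3) hold for $t>0$. Its *second-moment input* is
$$Q=V+\dot V/b.$$
Equation (4) says that $Q=G^2$. We call a path a *noisy flow* if $Q>G^2$ for $t>0$. This is the mean-field form of the equation derived by Barakat and Bianchi (2021) for Adam with an unbiased gradient estimator of variance $Q-G^2$.

Write $\hat M=M/(1-e^{-at})$, $\hat V=V/(1-e^{-bt})$ and $S=\sqrt{\hat V}+\epsilon$. Along any path,
$$\dot X=-\frac{\eta\hat M}{S},\qquad Q=\hat V+\frac{1-e^{-bt}}b\,\partial_t\hat V,\qquad \hat M(t)=\int_0^1G(\tau(t,\vartheta))\,d\vartheta.\tag{6}$$
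Here $\tau=a^{-1}\log(1+\vartheta(e^{at}-1))$ is smooth, with $0\le\tau\le t$ and $0\le\partial_t\tau\le1$.

A noisy flow is *admissible* in either of the following cases.

- **(T)** $\Omega=\mathbb T^d$, $J=[0,T]$, and no $M_j$ is flat at any point of $(0,T]\times\Omega$.
- **(R)** $\Omega=\mathbb R^d$, $J=[0,\infty)$, the matrices $(\nabla X)^{\pm1}$ are bounded, and no $M_j$ vanishes for $t>0$. In addition, $Q_j$, $1/(Q_j-G_j^2)$ and $1/M_j$ grow at most polynomially as $t\to\infty$, locally uniformly in $\xi$.

### 3.2 The h-principle

Smooth limits of solutions can differ from solutions only through a non-negative variance.

**Proposition 1.** *Let $Z^n$ be Lipschitz solutions, and suppose that $(Z^n,\nabla X^n)\to(Z,\nabla X)$ locally uniformly, where $Z$ is smooth and each $X(t)$ is a diffeomorphism. Then $Z$ satisfies (3), and $Q\ge G^2$.*

Our main result is the converse for admissible flows.

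**Theorem 1.** *Let $\bar Z$ be an admissible noisy flow and let $\delta>0$. There is a Lipschitz solution $Z$ with the same initial measure, and a continuous function $Q$ with $G^2=Q$ almost everywhere, such that*
$$\big|(X,DX,M,V,Q)-(\bar X,D\bar X,\bar M,\bar V,\bar Q)\big|\le\delta e^{-at/2}\quad\text{on }J\times\Omega.$$

Thus the exact solution follows the positions, velocities, density and both moments of the noisy flow.

The proof uses the fact that, for a prescribed $K$, system (3) is hyperbolic. It carries sound waves of speed $\sqrt{acK_j}$ along the $j$-th axis. A wave at this speed changes $G_j$ at order one while leaving $Q$ almost unchanged. We add such waves until $G_j=\pm\sqrt{Q_j}$.

## 4. Consequences for optimisation

### 4.1 Existence and non-uniqueness

**Theorem 2.** *Let $\Omega=\mathbb T^d$, and suppose that no component of $G^0=\nabla_WF[\mu_0]$ is flat at any point. For every $w_0>\|G^0\|_\infty^2$ and $\delta>0$, there is a Lipschitz solution on $[0,\infty)$ such that:*

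1. *$G^2$ agrees almost everywhere with a continuous function $Q$, and $Q(0)=w_0\mathbf 1$;*
2. *$\|X(t)-\mathrm{id}\|_{C^1}\le\delta$ for all $t$;*
3. *$X(t)$ converges in $C^1$ to a smooth diffeomorphism $X_\infty$ with $G[X_\infty]\not\equiv0$.*

In particular, $\mu_t$ converges uniformly to a smooth non-critical density. Different values of $w_0$ give different curves $\mu_t$ on every interval $[0,T]$, so there is a continuum of solutions.

The hypothesis is open in $C^\infty$ by compactness. It is also dense, because it holds whenever $U'(\mu_0)+\Phi$ is a trigonometric polynomial that depends on every variable.

**Comparison with momentum methods.** The heavy-ball and Nesterov flows have characteristics
$$\ddot X+\gamma(t)\dot X=-G,\qquad X(0)=\mathrm{id},\qquad\dot X(0)=0,\tag{7}$$
where $\gamma$ is a positive constant or $3/t$. The classical energy argument (cf. Dafermos, 1979) applies to them.

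**Proposition 2.** *On $\mathbb T^d$, problem (7) has at most one solution by diffeomorphisms with the regularity (5).*

### 4.2 Convergence analysis for a Gaussian target

**Theorem 3.** *Let $F=KL(\cdot\,\|\,\pi)$ on $\mathbb R^d$, with $\pi=\mathcal N(0,I_d)$ and $\mu_0=\mathcal N(z_0,I_d)$, where $z_0>0$. There are global Lipschitz solutions of each of the following kinds. For all of them, $\rho_t$ is a locally Lipschitz curve in $(\mathcal P_2(\mathbb R^{3d}),W_2)$.*

1. *For each $z_\infty$ with $0\le z_\infty<z_0$, a solution with $\mu_t\to\mathcal N(z_\infty,I_d)$ in $W_2$.*
2. *For each positive function $\varphi(t)\to0$, a solution with $W_2(\mu_t,\pi)\to0$ and $\limsup_{t\to\infty}W_2(\mu_t,\pi)/\varphi(t)=\infty$.*
3. *Infinitely many solutions with distinct non-critical limits, for which $G^2$ agrees almost everywhere with a continuous function equal to $(\nabla_WF[\mu_0])^2$ at $t=0$.*

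Theorem 1 of Ma et al. (2026) asserts, for $4\alpha-\beta<3$, that all limit points of $\mu_t$ are critical. Part 1 disproves this for solutions that are absolutely continuous on bounded time intervals. Their proof takes tightness of $(\rho_t)_{t\ge0}$ for granted, whereas here $V$ grows like $t^4$. Their formulation through limit points of the joint law is vacuous for these solutions, since there are no such points.

Part 2 shows that strong geodesic convexity gives no rate, even among solutions that reach the target. Part 3 shows that forbidding an initial jump of $G^2$ restores neither uniqueness nor convergence.

### 4.3 Non-rigid surface registration

Let $\Sigma\subset\mathbb R^3$ be a smooth closed surface. The continuum counterpart of the mesh Laplacian penalty of Ma et al. (2026) is the Dirichlet energy. For $X:\Sigma\to\mathbb R^3$ and $\lambda_{\rm lap}>0$, consider the objective and gradient
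$$\int_\Sigma\Big(\Phi(X)+\frac{\lambda_{\rm lap}}2|\nabla X|^2\Big),\qquad G[X]=\nabla\Phi(X)-\lambda_{\rm lap}\Delta_\Sigma X.\tag{8}$$
Here $\Phi\in C^\infty(\mathbb R^3)$ is arbitrary. For example, it may equal half the squared distance to a smooth target surface near that surface. Paths and Lipschitz solutions are defined as before, with embeddings in place of diffeomorphisms and the inclusion in place of $\mathrm{id}$.

**Theorem 4.** *For the gradient (8), suppose that no component of $G^0=G[\mathrm{id}]$ is flat at any point of $\Sigma$. Then the conclusions of Theorem 2 hold, with $X_\infty$ a smooth embedding.*

## 5. Discussion

We have shown that, for the objectives considered here, the AdamFlow equation does not distinguish exact gradients from noisy ones. Noise can appear spontaneously as fine oscillation, and it can lower the effective learning rate until the flow stops. This happens for all decay rates and every $\epsilon>0$. A convergence theory for these objectives must therefore control the growth of $V$, regularise the gradient, or select among solutions.

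The work has three limitations. First, the construction needs second derivatives of $X$ in the gradient, so it does not apply to the sliced Wasserstein or Chamfer discrepancy alone. Second, we make no claim about uniqueness among smooth solutions, or about which solution a given discretisation selects under refinement. Third, Theorem 1 has a finite horizon in case (T), and Theorem 2 excludes flat data. Identifying the hidden variance produced by a specific numerical scheme is a natural next step.

## Appendix A. Theoretical analysis

### A.1 Flows with a prescribed learning rate

We use the standard theory of quasilinear symmetric hyperbolic systems with smooth coefficients on $\mathbb T^d$ (Kato, 1975; Majda, 1984, Chapter 2). Smooth data have a unique smooth local solution, which extends as long as its $C^1$ norm stays bounded. If it exists on a compact time interval, then so do the solutions for nearby data and coefficients, and the dependence is continuous in $C^\infty$.

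**Lemma 1.** *Let $K>0$ be a prescribed smooth field on $[t',T]\times\mathbb T^d$, and let $(X,M)$ be a smooth solution of (3) by diffeomorphisms. It is determined by its value at $t'$. Under sufficiently small $C^\infty$ perturbations of $K$ and $M(t')$, the solution persists on $[t',T]$ and varies continuously in $C^\infty$.*

*Proof.* Put $Y=X^{-1}$, $u=\dot X\circ Y$, $\ell=\log\mu_t$ and $\mathcal D=\partial_t+u\cdot\nabla$. Then (3) becomes
$$\mathcal D\ell+\nabla\cdot u=0,\qquad \mathcal Du+aK(c\nabla\ell+\nabla\Phi)=(\dot K/K-a)u,\qquad\mathcal DY=0.\tag{9}$$
Here $c=e^\ell U''(e^\ell)$, and $K,\dot K$ are evaluated at $(t,Y)$. Multiply the first equation by $c$ and the equation for $u_j$ by $1/(aK_j)$. The result is a symmetric hyperbolic system for $(\ell,u,Y-x)$. Conversely, a solution of (9) gives $X$ as the flow of $u$, and $M=-\dot X/K$. The quoted theory applies. ∎

**Lemma 2.** *Let $n\ge1$, and let $Z$ be a path on $[0,n]\times\mathbb T^d$ with $\hat V=w_n\mathbf 1$ near $t=n$, for a constant $w_n>0$. For any $N$ and $\delta>0$, it extends to a path on $[0,n+1]$ such that*
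$$\hat V=w(t)\mathbf 1,\qquad\|X(t)-X(n)\|_{C^N}\le\delta\qquad(n\le t\le n+1).$$
*Here $w$ is non-decreasing, equals $w_n$ near $n$, and is constant near $n+1$. The same holds for $n=0$, starting from the initial value and any $w_0>0$.*

*Proof.* For such a $w$, the field $K$ is a decreasing scalar function of time. Put $\sigma=\sqrt{aK}$, $p=u/\sigma$ and $\gamma=a-\dot\sigma/\sigma\ge0$. The first two equations of (9) become
$$\partial_t\ell+\sigma(p\cdot\nabla\ell+\nabla\cdot p)=0,\qquad \partial_tp+\gamma p+\sigma(p\cdot\nabla p+c\nabla\ell+\nabla\Phi)=0.$$
We have $\sigma\le C(1+t^{-1/2})$ independently of $w$. Hence $\|\sigma\|_{L^1(n,n+1)}$ can be made arbitrarily small by letting $w$ rise quickly to a large constant. The data at time $n$ do not depend on this choice.

Consider the energies
$$\mathcal H_s=\sum_{|\nu|\le s}\int\big(c|\partial^\nu\ell|^2+|\partial^\nu p|^2\big)dx.$$
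The damping is independent of $x$ and contributes a non-positive term to $\dot{\mathcal H}_s$. Every other term, including the one containing $\partial_tc$, carries a factor $\sigma$. The top-order coupling is $-2\sigma\int c\,\nabla\cdot(\partial^\nu\ell\,\partial^\nu p)$, which we integrate by parts, as we do the transport terms. The Moser estimates then give
$$\dot{\mathcal H}_s\le\sigma\,C_s\big(\|(\ell,p)\|_{C^1}\big)(1+\mathcal H_s),\tag{10}$$
with $C_s$ independent of $w$.

Let $n\ge1$. A bootstrap with one $s>d/2+1$ shows that, for small $\|\sigma\|_{L^1}$, the solution exists on $[n,n+1]$ with a $C^1$ bound independent of $w$. Then (10) bounds every $\mathcal H_s$. Since $\dot X=\sigma p(t,X)$, for every $N$ we have
$$\|X(t_2)-X(t_1)\|_{C^N}\le C_N\int_{t_1}^{t_2}\sigma\,dt.\tag{11}$$
The extension is smooth across $t=n$ because $K$ is.

For $n=0$, start instead at a time $h>0$ from $(X,M)=(\mathrm{id},0)$. The bounds above are uniform in $h$. By (11) and the Arzelà–Ascoli theorem, a subsequence converges as $h\to0$ to some $X\in C([0,1];C^\infty)$. The limit satisfies (3), with $M(t)=a\int_0^te^{-a(t-s)}G(s)\,ds$. By (6), if $X\in C^k([0,1];C^\infty)$, then so is $\hat M$, and hence $X\in C^{k+1}([0,1];C^\infty)$. The path is therefore smooth up to $t=0$. ∎

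### A.2 Adding one wave

Write $y=(t,\xi)$. For a path and $t>0$, define
$$\zeta_j=\big(\sqrt{acK_j},\nabla X_j\big)\in\mathbb R^{1+d},\qquad E_j=D^2X_j+c^{-1}G_j\,\zeta_j\otimes\zeta_j.\tag{12}$$
The time–time entry of $E_j$ is $E_j^{tt}=\ddot X_j+aK_jG_j$. Differentiating $\dot X_j=-K_jM_j$ gives
$$\dot K_j=aK_j-E_j^{tt}/M_j\qquad\text{wherever }M_j\ne0.\tag{13}$$
The map $k_t$ is a diffeomorphism from $(0,\infty)$ onto $(0,k_t(0))$. Thus $Q_j$ is a fixed smooth function of $(t,V_j,M_j,E_j^{tt})$ on the set where $t>0$, $V_j>0$ and $M_j\neq0$.

In the next two lemmas, $o(1)$ denotes a term whose product with $e^{at/2}$ tends to zero uniformly as the frequency $\lambda\to\infty$.

**Lemma 3.** *Let $Z$ be an admissible noisy flow. Let $B=[t_0,t_1]\times B'$ be a closed cube in the interior of $J\times\Omega$ on which no $M_j$ vanishes. Fix an index $i$, a function $A\in C_c^\infty(\operatorname{int}B)$, and $\zeta=(\omega,\kappa)\in\mathbb R^{1+d}$ with $\omega\ne0$. Put $s_\lambda=\sin(\lambda\zeta\cdot y)$ and $q=(\nabla X)^{-\top}\kappa$. For large $\lambda$ there is a path $Z'$, equal to $Z$ for $t\le t_0$, such that*
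$$\begin{aligned}(X',DX',M',V')&=(X,DX,M,V)+o(1),\\ G'&=G+cAs_\lambda\,q_i\,q+o(1),\\ E_j'&=E_j+As_\lambda\big(q_iq_j\,\zeta_j\otimes\zeta_j-\delta_{ij}\,\zeta\otimes\zeta\big)+o(1).\end{aligned}\tag{14}$$
*Outside $B$, we have $Q'=Q+o(1)$, and $Q'>G'^2$ for $t>0$. If this inequality also holds on $B$, then $Z'$ is an admissible noisy flow. In case (T), $V'=V$ near $t=T$, and $Z'(T)\to Z(T)$ in $C^\infty$.*

*Proof.* **The wave.** For $t\le t_1$, set $X'=X+\lambda^{-2}As_\lambda e_i$. For large $\lambda$ these maps are diffeomorphisms, and
$$DX'=DX+O(\lambda^{-1}),\qquad D^2X_j'=D^2X_j-\delta_{ij}As_\lambda\,\zeta\otimes\zeta+O(\lambda^{-1}).$$
Second derivatives enter (2) only through $-c(\nabla X)^{-\top}\nabla\log\det\nabla X$. By Jacobi's formula, $\nabla\log\det\nabla X$ changes by $-As_\lambda q_i\kappa+O(\lambda^{-1})$. Therefore
$$G'-G=H(y,\lambda\zeta\cdot y,\lambda^{-1}),\qquad H(y,\vartheta,0)=cA\,q_i\,q\sin\vartheta,$$
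where $H$ is smooth, is $2\pi$-periodic in $\vartheta$, and vanishes for $y\notin\operatorname{supp}A$.

**The momentum.** Define
$$M'=M+a\int_0^te^{-a(t-s)}(G'-G)(s)\,ds.$$
Split $H$ into its $\vartheta$-mean and a part of mean zero. The mean is $O(\lambda^{-1})$ in every $C^N$, because $H(y,\cdot,0)$ has mean zero. Since $\omega\neq0$, the other part can be integrated by parts in time using its periodic primitive of mean zero. This gains a factor $\lambda^{-1}$, so $M'-M=O(\lambda^{-1})$ uniformly.

Choose $t'\in(t_0,t_1)$ with $\operatorname{supp}A\subset\{t<t'\}$. For $t\ge t'$ there are no boundary terms, and the integration by parts can be repeated indefinitely. Each $\xi$-derivative costs only one power of $\lambda$. Hence
$$M'-M=e^{-at}f_\lambda(\xi)\quad(t'\le t\le t_1),\qquad f_\lambda\to0\text{ in }C^\infty,\qquad\operatorname{supp}f_\lambda\subset\operatorname{int}B'.\tag{15}$$

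**The second moment.** For $t\le t_1$, set $K'=-\dot X'/M'$ on $B$ and $K'=K$ elsewhere. The two definitions agree near the bottom and lateral faces of $B$. Since $K'\to K$ uniformly, $V'=k_t^{-1}(K')$ is well defined and tends to $V$. This gives a path up to time $t_1$ that satisfies (14) and equals $Z$ outside $B$.

**Continuation in case (T).** By (15), $K'\to K$ in $C^\infty([t',t_1]\times\mathbb T^d)$. Take a cutoff $\chi(t)$ that equals one near $t'$, and zero near $t_1$ and afterwards. On $[t',T]$, replace $K'$ by $K+\chi(K'-K)$, set $V'=k_t^{-1}(K')$, and solve (3) from $(X(t'),M'(t'))$.

By Lemma 1, the solution exists for large $\lambda$, agrees with the previous definition near $t'$, and converges to $Z$ in $C^\infty([t',T]\times\mathbb T^d)$. On this compact set, both $Q>G^2$ and the absence of flat points are open conditions in $C^\infty$. On $B$, no $M_j'$ vanishes. All the claims follow.

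**Continuation in case (R).** For all $t\ge t'$, keep $X'=X$ and $M'=M+e^{-at}f_\lambda$. Then $G'=G$, and (3) holds if we define $V'$ by
$$\sqrt{\hat V'}=\sqrt{\hat V}+e^{-at}f_\lambda\,S/M.\tag{16}$$
Only $[t',\infty)\times B'$ is affected. There $\nabla X$ and $c^{\pm1}$ are bounded. The functions $G$, $M^{\pm1}$, $\dot M$, $\hat V^{\pm1}$ and $\partial_t\hat V$ grow at most polynomially, by (R), the inequality $G^2<Q$, and the formula $V=b\int_0^te^{-b(t-s)}Q\,ds$.

For large $\lambda$, the right side of (16) is therefore positive. The changes in $M$, $V$, $Q$ and $E_j$ are bounded by $\|f_\lambda\|_\infty e^{-at}$ times a fixed polynomial. They are thus $o(1)$, and on this set $|M_j'|\ge|M_j|/2$ and $Q'-G^2\ge(Q-G^2)/2$. This proves the remaining claims. ∎

### A.3 Reducing the variance

For a noisy flow and $t>0$, put
$$\Gamma_i=\frac{Q_i-G_i^2}{2\sqrt{Q_i}},\qquad\text{so that}\qquad |G_i|+\Gamma_i<\sqrt{Q_i}.\tag{17}$$
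Let $\operatorname{dist}(Z,Z')$ be the supremum over $t>0$ and $\xi$ of
$$e^{at/2}\big|(X,DX,M,V,Q,E)-(X',DX',M',V',Q',E')\big|.$$

**Lemma 4.** *Let $Z$ be an admissible noisy flow, $i$ an index and $\delta>0$. Let $\Psi$ be a finite set of bounded measurable functions with compact support in $J\times\Omega$. There is an admissible noisy flow $Z'$, equal to $Z$ near $t=0$, such that $\operatorname{dist}(Z,Z')\le\delta$ and*
$$\Big|\int\psi\,(G'-G)\,dy\Big|\le\delta,\qquad\Big|\int\psi\,\big(|G'-G|^2-\tfrac12\Gamma_i^2\big)\,dy\Big|\le\delta\qquad(\psi\in\Psi).\tag{18}$$
*In case (T), $V'=V$ near $t=T$, and $Z'(T)$ can be taken arbitrarily close to $Z(T)$ in $C^\infty$.*

*Proof.* The zero set of each $M_j$ is null. Indeed, at a zero that is not flat, some derivative of $M_j$ (possibly $M_j$ itself) vanishes and has non-zero gradient. Such zeros lie in countably many hypersurfaces.

Fix $\delta'>0$. Choose a finite union $\mathcal C$ of non-overlapping closed cubes in the interior of $J\times\Omega$, on which no $M_j$ vanishes, covering the supports of $\Psi$ up to measure $\delta'$. Subdivide and slightly shrink these cubes to obtain disjoint closed cubes $B_1,\dots,B_L$ of diameter at most $h$, with centres $y_l$. Do this so that there are $\chi_l\in C_c^\infty(\operatorname{int}B_l;[0,1])$ whose sum equals one on $\mathcal C$ outside a set of measure $\delta'$.

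Apply Lemma 3 successively in these cubes, with
$$A=\chi_l\Gamma_i/c,\qquad\zeta=\zeta_i(y_l),$$
both computed from the original $Z$. Since $(\nabla X)^{-\top}\nabla X_i=e_i$, on $B_l$ we have $q=e_i+O(h)$ and $\zeta=\zeta_i+O(h)$. The constants depend only on $Z$ and $\mathcal C$. Waves in the other cubes contribute only $o(1)$. So (14) gives, on $B_l$,
$$G'=G+\chi_l\Gamma_is_\lambda e_i+O(h)+o(1),\qquad E'=E+O(h)+o(1).$$
By (13), also $Q'=Q+O(h)+o(1)$ there. Outside the cubes, all these changes are $o(1)$.

Inequality (17) and the inequalities $|G_j|<\sqrt{Q_j}$ hold with a uniform margin on $\mathcal C$. Choose $h$ small, and then the $L$ frequencies successively large. Every intermediate path is then an admissible noisy flow, which justifies the successive applications, and $\operatorname{dist}(Z,Z')\le\delta$.

By the Riemann–Lebesgue lemma, $s_\lambda\rightharpoonup0$ and $s_\lambda^2\rightharpoonup\frac12$. The function $\Gamma_i\le\sqrt{Q_i}/2$ is bounded on the supports of $\Psi$, so the set where $\sum_l\chi_l\ne1$ contributes $O(\delta')$. Choosing $\delta'$ small at the outset gives (18). The last assertion follows from Lemma 3. ∎

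### A.4 Proof of the h-principle

*Proof of Proposition 1.* Since $V^n=b\int_0^te^{-b(t-s)}(G^n)^2ds$, the sequence $G^n$ is bounded in $L^2_{\rm loc}$. Passing to the limit in distributions in
$$(\nabla X^n)^\top G^n=\nabla\big(U'(r^n)+\Phi(X^n)\big)\tag{19}$$
shows that $G^n\rightharpoonup G[X]$. This gives (3). For every test function $\psi\ge0$, weak lower semicontinuity gives $\int\psi Q_j=\lim\int\psi(G_j^n)^2\ge\int\psi G_j^2$. ∎

*Proof of Theorem 1.* We may assume that $\delta\|(\nabla\bar X)^{-1}\|_\infty<\frac12$. Let $\mathcal C_l$ be the part of $J\times\Omega$ where $t\le l$ and, if $\Omega=\mathbb R^d$, also $|\xi|\le l$. Set $Z^1=\bar Z$. Obtain $Z^{n+1}$ from $Z^n$ by Lemma 4, with index $i\equiv n\pmod d$, tolerance $\delta_n=2^{-n}\delta$, and test functions
$$1_{\mathcal C_l}\quad\text{and}\quad 1_{\mathcal C_l}G_j^k\qquad(l\le k\le n,\ 1\le j\le d).$$
Then $(X^n,DX^n,M^n,V^n,Q^n)$ converges uniformly to a continuous limit $(X,DX,M,V,Q)$ that satisfies the stated estimate. Each $X(t)\circ\bar X(t)^{-1}$ differs from the identity by a $\frac12$-Lipschitz map. Hence $X(t)$ is a diffeomorphism.

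**Regularity.** Since $(G^n)^2<Q^n$, the fields $G^n$ are locally bounded, uniformly in $n$. So are $(c^n)^{\pm1}$ and $tK^n$. Also $|E^n-\bar E|\le\delta$. Solving (12) for $D^2X_j^n$ gives the bounds (5) uniformly in $n$, and therefore for $X$.

**Strong convergence.** Fix $l$ and work in $L^2(\mathcal C_l)$. For $n>k\ge l$, summing the first inequality of (18) gives $|\langle G^n-G^k,G^k\rangle|\le2d\delta_k$. Thus
$$0\le\|G^n-G^k\|^2\le\|G^n\|^2-\|G^k\|^2+4d\delta_k.$$
Taking the lower limit in $n$ and then the upper limit in $k$ shows that the bounded sequence $\|G^n\|$ converges. The same inequality then shows that $G^n$ is Cauchy. By (19), its limit is $G=G[X]$.

**Vanishing of the variance.** By the second inequality of (18), along $n\equiv i\pmod d$,
$$\tfrac12\|\Gamma_i^n\|^2\le\|G^{n+1}-G^n\|^2+\delta_n\to0.$$
Since $Q_i^n-(G_i^n)^2=2\sqrt{Q_i^n}\,\Gamma_i^n$, it follows that $Q_i=G_i^2$ almost everywhere, for every $i$. Finally, pass to the limit in
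$$\dot X^n=-k_t(V^n)M^n,\qquad M^n=a\!\int_0^t\!e^{-a(t-s)}G^n\,ds,\qquad V^n=b\!\int_0^t\!e^{-b(t-s)}Q^n\,ds.$$
This gives (3) and (4). ∎

### A.5 Global solutions and the momentum flows

*Proof of Theorem 2.* By compactness, there are $N$ and an open ball $\mathcal B\subset C^N(\mathbb T^d;\mathbb R^d)$ centred at $G^0$ with the following property. Every smooth field in $\overline{\mathcal B}$ has supremum norm below $\sqrt{w_0}$, and none of its components is flat anywhere.

Call a path on $[0,n]$ *good* if it is an admissible noisy flow, $\hat V=w_n\mathbf 1$ near $t=n$ for a constant $w_n\ge w_0$, and $G(n),\hat M(n)\in\mathcal B$.

Lemma 2, with a small tolerance in $C^{N+2}$, produces a good path $Z^1$ on $[0,1]$ with $Q^1(0)=w_0\mathbf 1$. It also extends any good path on $[0,n]$ to a good path on $[0,n+1]$. Indeed, $G(t)\in\mathcal B$ on the new interval. The field $\hat M(t)$ is a weighted mean of these values and, if $n\ge1$, of $\hat M(n)$, so it too lies in $\mathcal B$. Moreover, (6) gives $Q\ge w(t)\mathbf 1>G^2$. Lemma 4 can be applied so as to preserve goodness, by its last assertion.

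Fix a small $\delta'>0$, put $\delta_n=2^{-n}\delta'$, and take $\|X^1(t)-\mathrm{id}\|_{C^1}\le\delta'$. Given a good $Z^n$ on $[0,n]$, apply Lemma 4 with tolerance $\delta_n$ and with the index and test functions used for Theorem 1. Then extend by Lemma 2 to a good $Z^{n+1}$ on $[0,n+1]$. We can arrange that
$$\|X^{n+1}(t)-X^n(n)\|_{C^n}\le\delta_n\qquad(n\le t\le n+1).\tag{20}$$

Extend $X^n$ as a constant in time for $t\ge n$. These curves converge in $C^1(\mathbb T^d)$, uniformly on $[0,\infty)$, and stay within $C\delta'$ of the identity. For small $\delta'$, the limit consists of diffeomorphisms and satisfies part 2.

On each $[0,l]$, the last three steps of the proof of Theorem 1 apply to $(Z^n)_{n\ge l}$, with $Z^l$ in place of $\bar Z$. The limit is therefore a global Lipschitz solution. It satisfies part 1, because no step changes $Q(0)$.

Each $X^n$ is eventually constant, so $X(t)$ converges in $C^1$ to $X_\infty=\lim_nX^n(n)$. By (20), the last limit holds in $C^\infty$. Hence $G[X_\infty]\in\overline{\mathcal B}$, which proves part 3. ∎

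*Proof of Proposition 2.* In the variables of Lemma 1, equation (7) reads
$$\mathcal D\ell+\nabla\cdot u=0,\qquad\mathcal Du+\gamma u+c\nabla\ell+\nabla\Phi=0.$$
Take two solutions, labelled $1$ and $2$. Their differences $\tilde\ell,\tilde u$ satisfy
$$\mathcal D_1\tilde\ell+\nabla\cdot\tilde u=-\tilde u\cdot\nabla\ell_2,\qquad \mathcal D_1\tilde u+\gamma\tilde u+c_1\nabla\tilde\ell=-\tilde u\cdot\nabla u_2-(c_1-c_2)\nabla\ell_2.$$
By (5), on bounded time intervals $\ell$, $\nabla\ell$ and $\sqrt t\,\nabla u$ are bounded for both solutions. Multiply the equations by $c_1\tilde\ell$ and $\tilde u$, and integrate by parts. Using $\gamma\ge0$ and $|\mathcal D_1c_1|\le C|\nabla\cdot u_1|$, we find that $\mathcal H=\int(c_1\tilde\ell^2+|\tilde u|^2)$ satisfies $\dot{\mathcal H}\le C(1+t^{-1/2})\mathcal H$. Since $\mathcal H(0+)=0$, Grönwall's lemma gives $u_1=u_2$. This field is Lipschitz in space with a constant that is integrable in time, so it determines $X$. ∎

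### A.6 The Gaussian target

*Proof of Theorem 3.* We use paths of the form $\bar X=\xi+z(t)-z_0$ with $z(0)=z_0$. They have $\bar\mu_t=\mathcal N(z(t),I_d)$ and $\bar G=z(t)$, and we take all other quantities independent of $\xi$. If such a path is an admissible noisy flow, Theorem 1 gives a solution with
$$W_2\big(\mu_t,\mathcal N(z(t),I_d)\big)\le e^{-at/2}.\tag{21}$$
For this solution, $\dot X$, $\dot M$ and $\dot V$ are bounded on each $[0,T]\times\mathbb R^d$. Hence $\rho_t$ is a locally Lipschitz curve in $\mathcal P_2$. We now omit the bars.

Let $\theta=\min\{b/16,\ \eta/(2\epsilon+4|z_0|)\}$. Suppose that $z$ is smooth and that, for every $j$,
$$0<-\dot z_j\le\theta z_j,\qquad|\ddot z_j|\le\theta|\dot z_j|,\qquad1/\dot z_j\text{ grows at most polynomially}.\tag{22}$$
Define $\hat M$ by (6). Then $z\le\hat M\le z_0$ and $-\theta\hat M\le\partial_t\hat M\le0$. Put $S=-\eta\hat M/\dot z$, so that
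$$S_j\ge\eta/\theta\ge2\epsilon+4|z_0|,\qquad|\dot S_j|\le2\theta S_j.$$
Setting $\hat V=(S-\epsilon)^2$ defines a path. By (6),
$$2S_j^2\ge Q_j\ge(S_j-\epsilon)\big(S_j-\epsilon-4\theta S_j/b\big)\ge S_j^2/8\ge2|z_0|^2.$$
Thus $Q_j-G_j^2\ge|z_0|^2$. Both $S_j$ and $1/\hat M_j$ are $O(1/|\dot z_j|)$. The path is therefore an admissible noisy flow.

For part 1, take $z(t)=z_\infty+(z_0-z_\infty)/(1+\theta t/2)$, which satisfies (22).

For part 2, choose $t_n\ge\max\{n,2/\theta\}$ with $\varphi(t_n)+e^{-at_n/2}\le4^{-n}$, and take
$$z(t)=z_0\sum_{n\ge1}\frac{2^{-n}}{1+t/t_n}.$$
Each summand satisfies (22), and so does the sum. We have $z(t)\to0$, while (21) gives $W_2(\mu_{t_n},\pi)\ge2^{-n-1}|z_0|-4^{-n}$.

For part 3, prescribe instead $\hat V=z_0^2(1+\Lambda t)^4$ with $\Lambda\ge2\eta/\min_jz_{0,j}$. Then $\int_0^\infty\eta/S_j\,dt\le\frac12$. With $\hat M$ given by (6), the map
$$z\mapsto z_0-\eta\int_0^t\hat M/S\,ds$$
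is a contraction, in the supremum norm, on the continuous curves with $z_0/2\le z\le z_0$. Its fixed point is smooth by (6), and defines a path.

Here $Q\ge\hat V>z_0^2\ge G^2$ for $t>0$, the conditions (R) hold, and $Q(0)=z_0^2=(\nabla_WF[\mu_0])^2$. The construction in Theorem 1 leaves $Q(0)$ unchanged. The curve $z$ decreases to a limit $z_\infty$ with $z_0/2\le z_\infty<z_0$, and $z_\infty\to z_0$ as $\Lambda\to\infty$. This gives infinitely many distinct non-critical limits. ∎

### A.7 Surface registration

*Proof of Theorem 4.* The proof of Theorem 2 uses the form of $G$ in four places, which we check for (8). Set $c=\lambda_{\rm lap}$.

**Lemma 1.** For prescribed $K$, system (3) is
$$\ddot X_j-acK_j\Delta_\Sigma X_j=(\dot K_j/K_j-a)\dot X_j-aK_j\,\partial_j\Phi(X).$$
These are linear wave equations on a closed surface, coupled only through a smooth term of order zero. Linear energy estimates and Picard iteration give uniqueness, persistence and continuous dependence.

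**Lemma 2.** With $p=\dot X/\sigma$, the system is $\dot X=\sigma p$ and $\dot p+\gamma p=-\sigma G$. Let $\|\cdot\|_s$ be the Sobolev norm defined by $1-\Delta_\Sigma$, and put
$$\mathcal H_s=\|X\|_s^2+c\|(-\Delta_\Sigma)^{1/2}X\|_s^2+\|p\|_s^2.$$
Then
$$\dot{\mathcal H}_s\le2\sigma\langle X-\nabla\Phi(X),p\rangle_s\le\sigma\,C_s(\|X\|_\infty)(1+\mathcal H_s).$$
This replaces (10), and (11) follows.

**Lemmas 3 and 4.** Choose a unit covector field $\kappa_0$ that is smooth outside a finite set, such as the normalised differential of a Morse function. In (12), use the covariant Hessian and $\zeta_j=(\sqrt{acK_j},\kappa_0)$. Identity (13) is unchanged. Take the cubes in disjoint coordinate charts that avoid the finite set and cover $\Sigma$ up to a null set.

The wave of Lemma 3 now gives
$$G'=G+cAs_\lambda|\kappa|^2e_i+O(\lambda^{-1}),$$
where $|\kappa|$ is the Riemannian norm. The difference again has the form $H(y,\lambda\zeta\cdot y,\lambda^{-1})$. So (14) holds with $q_iq_j$ replaced by $|\kappa|^2\delta_{ij}$. For $\zeta=\zeta_i(y_l)$, this equals $\delta_{ij}+O(h)$ on $B_l$, which is all that Lemma 4 uses.

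**The limit.** Uniform convergence of $X^n$ gives $G[X^n]\to G[X]$ in distributions, which replaces (19). The bounds (5) for the smooth maps $X^n$ hold outside the finite set, and hence everywhere. Finally, maps that are $C^1$-close to an embedding of a closed surface are embeddings. The proof of Theorem 2 now gives the result. ∎
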